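# A One-Dimensional Proof of the Sequential Approximation Bound with Applications in Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Zhang's sequential approximation bound for minimum-norm solutions over nested convex sets. In suitable coordinates, two consecutive solutions differ in one coordinate only, and the bound becomes $(b-a)^2\le b^2-a^2$ for $0\le a\le b$. No step size, limit or expansion of cross terms is needed. The same observation shows that the solutions exist and are unique. Consequences for regression and classification are also derived.

## 1 Introduction

One way to estimate how well a learning algorithm generalizes is to track how far its output moves as training samples are added. Zhang [8] carried this out for algorithms that return the shortest vector satisfying sample-dependent convex constraints. His main result ([8], Theorem 1) says that the squared movements sum to at most the total increase in squared norm. Related bounds are known for maximum margin classifiers [5] and minimum-norm interpolation [6]. The same telescoping estimate appears in the analysis of Haugazeau's projection method (for example, see [1, 7]).

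The proofs known to us rest on a perturbation of the minimizer. In [8], an explicit step size is chosen, and the norm of the perturbed point is estimated to reach a contradiction. The shorter textbook route lets the step size tend to zero to obtain a variational inequality ([2], Theorem 4.1), and then substitutes this into an expansion of the norm ([4], Lemma 2.1). Existence of the minimizer is proved separately, by weak compactness or the parallelogram law.

In this paper, we replace these calculations by a choice of coordinates. What remains is a fact about the real line: if an interval of positive length is closest to zero at its left endpoint, then that endpoint is non-negative. Since the textbook proof is already short, the saving is modest. We compare the arguments after proving the theorem.

Section 2 contains the complete proof, which relies on no cited result. Section 3 recovers the regression and classification bounds of [8], and Section 4 is a summary.

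## 2 The sequential approximation bound

Let $H$ be a real Hilbert space with inner product $u^Tv$. For each $k\ge1$, the samples $(x_1,y_1),\ldots,(x_k,y_k)$ determine a closed convex set $C_k\subseteq H$, and we put $C_0=H$. The weakly closed sets of [8] are covered, because norm convergence implies weak convergence. The estimate after $k$ samples is

$$w_k=\arg\min_{w\in C_k}\|w\|^2. \tag{1}$$

Everything in this section follows from a statement about a single segment.

**Lemma 1.** *If $u$ has the smallest norm among the points of the segment from $u$ to $v$, then*

$$\|v-u\|^2\le\|v\|^2-\|u\|^2.$$

*Proof.* We may assume $u\ne v$. Let $e$ be the unit vector in the direction of $v-u$, and let $z$ be the component of $u$ orthogonal to $e$. Then

$$u=z+ae,\qquad v=z+be,\qquad a<b.$$

The segment consists of the points $z+te$ with $t\in[a,b]$, whose squared norms are $\|z\|^2+t^2$. Thus $a$ is the number in $[a,b]$ closest to zero, so $a\ge0$. Therefore

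$$\|v-u\|^2=(b-a)^2\le(b-a)(b+a)=\|v\|^2-\|u\|^2. \qquad\square$$

The next proposition serves only to show that (1) is well defined.

**Proposition 1.** *A non-empty closed convex set $C\subseteq H$ has exactly one point of smallest norm.*

*Proof.* Let $d=\inf_{w\in C}\|w\|^2$. Given $u,v\in C$, let $p$ be a point of smallest norm on the compact segment joining them. Since $p\in C$, we have $\|p\|^2\ge d$. Lemma 1, applied to the pairs $(p,u)$ and $(p,v)$, gives

$$\|u-v\|\le\|u-p\|+\|v-p\|\le(\|u\|^2-d)^{1/2}+(\|v\|^2-d)^{1/2}. \tag{2}$$

Hence a minimizing sequence is Cauchy, and its limit is a minimizer in $C$. By (2), any two minimizers coincide. $\square$

**Theorem 1.** *Let $1\le m\le n$, and suppose that $C_{m-1}\supseteq C_m\supseteq\cdots\supseteq C_n\ne\emptyset$. Then the solutions of (1) satisfy*

$$\sum_{i=m}^n\|w_i-w_{i-1}\|^2\le\|w_n\|^2-\|w_{m-1}\|^2.$$

*Proof.* The segment from $w_{i-1}$ to $w_i$ lies in $C_{i-1}$, where $w_{i-1}$ has the smallest norm. Lemma 1 bounds the $i$-th term by $\|w_i\|^2-\|w_{i-1}\|^2$, and these differences telescope. $\square$

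This is Theorem 1 of [8] at full strength.

For comparison, the shortest earlier proof of Lemma 1 that we know starts from

$$0\le\|u+\theta(v-u)\|^2-\|u\|^2=2\theta\,u^T(v-u)+\theta^2\|v-u\|^2,\qquad 0<\theta\le1.$$

One divides by $\theta$, lets $\theta\to0$ to obtain $u^T(v-u)\ge0$, and uses the expansion again at $\theta=1$. The limit, like the explicit step size in [8], is there to determine the sign of the cross term. When the line is parametrized from $z$ instead of $u$, the squared norm has no cross term, and the required sign can be read off from the order of the real numbers. Reusing the lemma in Proposition 1 then removes the need for weak compactness or the parallelogram law.

Our proof is simpler in the sense that it needs less calculation and fewer tools. It is about as long as a terse version of the textbook proof, and the underlying geometry is the same. Indeed, $a\ge0$ is the variational inequality in our coordinates, and when $a<0$ the step size in [8] selects the point $z+\min(b,0)e$.

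The ingredients are classical, and an argument this elementary may be folklore. Splitting off $z$ is the one-dimensional case of the reduction principle of best approximation ([2], p. 80; [3], Fact 4.3). The closest treatment we know is Section 4 of [3], which uses that principle to compute projections onto simplices, but verifies the case of a segment through the variational inequality. Inequality (2) is traditionally named after Beppo Levi, and its use on a minimizing sequence is standard. The telescoping step is as in [8].

## 3 Linear learning methods

For completeness, we deduce Theorems 2 and 3 of [8]. The arguments are Zhang's, with their common part done once.

### 3.1 Change in the predictions

Let $(x_1,y_1),\ldots,(x_{n+1},y_{n+1})$ be independent samples from a distribution $D$, with $x_i\in H$. Let $0\le m\le n$, and suppose that $C_m\supseteq\cdots\supseteq C_{n+1}\ne\emptyset$ for all training data. We take each $w_k$ to be measurable and each $C_k$ to be symmetric in its $k$ samples. Symmetry is used implicitly in [8], and holds for all the regression and classification constraints considered there.

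Fix $1\le q\le2$, define $r$ by $1/q=1/2+1/r$, and put

$$\delta_i=(w_{i+1}-w_i)^Tx_{i+1},\qquad B=\|w_{n+1}\|\Big(\sum_{i=m}^n\|x_{i+1}\|^r\Big)^{1/r}.$$

For $q=2$, the last factor means $\max_{m\le i\le n}\|x_{i+1}\|$. The Cauchy–Schwarz and Hölder inequalities, followed by Theorem 1, give

$$\Big(\sum_{i=m}^n|\delta_i|^q\Big)^{1/q}\le\Big(\sum_{i=m}^n\|w_{i+1}-w_i\|^2\Big)^{1/2}\Big(\sum_{i=m}^n\|x_{i+1}\|^r\Big)^{1/r}\le B. \tag{3}$$

### 3.2 Regression

Let $Q(w)=E_{(x,y)\sim D}|w^Tx-y|^q$ and $Q_k(w)=\frac1k\sum_{j=1}^k|w^Tx_j-y_j|^q$.

**Theorem 2.** *Under the assumptions of Section 3.1,*

$$\Big(\sum_{i=m}^nE\,Q(w_i)\Big)^{1/q}\le\Big(\sum_{i=m+1}^{n+1}E\,Q_i(w_i)\Big)^{1/q}+(E\,B^q)^{1/q}.$$

*Proof.* Put $f_i=w_i^Tx_{i+1}-y_{i+1}$ and $g_i=w_{i+1}^Tx_{i+1}-y_{i+1}$. Independence gives $E|f_i|^q=E\,Q(w_i)$, and symmetry gives $E|g_i|^q=E\,Q_{i+1}(w_{i+1})$. Apply the triangle inequality for the norm $h\mapsto(E\sum_{i=m}^n|h_i|^q)^{1/q}$ to $f=g-\delta$, and use (3). $\square$

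### 3.3 Classification

Now let $y\in\{-1,1\}$, and write $I$ for the indicator function. Let $Q(w)=E_{(x,y)\sim D}\,I(w^Tx\,y\le0)$ and $Q_k^\gamma(w)=\frac1k\sum_{j=1}^kI(w^Tx_jy_j<\gamma)$. The margin $\gamma>0$ may be any symmetric measurable function of the $n+1$ samples. This symmetry is also implicit in [8].

**Theorem 3.** *Under the assumptions of Section 3.1,*

$$\sum_{i=m}^nE\,Q(w_i)\le\sum_{i=m+1}^{n+1}E\,Q_i^\gamma(w_i)+E\,(B/\gamma)^q.$$

*Proof.* If $w_i^Tx_{i+1}y_{i+1}\le0$ and $w_{i+1}^Tx_{i+1}y_{i+1}\ge\gamma$, then $|\delta_i|\ge\gamma$. Hence

$$I(w_i^Tx_{i+1}y_{i+1}\le0)\le I(w_{i+1}^Tx_{i+1}y_{i+1}<\gamma)+|\delta_i|^q/\gamma^q.$$

The first indicator has expectation $E\,Q(w_i)$ by independence. The second has expectation $E\,Q_{i+1}^\gamma(w_{i+1})$ by symmetry. Sum over $i$, use (3), and take expectations. $\square$

## 4 Summary

Each step of the sequential approximation bound involves only the segment between two consecutive estimates. Once the component orthogonal to that segment is split off, the step is the scalar inequality $(b-a)^2\le b^2-a^2$. This one inequality yields existence and uniqueness of the estimates, as well as the bound itself.
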